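\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\qt}{\widetilde{q}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}

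\begin{document}

\title{\Large Sharp Oracle Inequalities for Predictive Inference\\ under History-Dependent Temporal Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction sets are often calibrated on data whose distribution changes over time, sometimes in response to the data already seen. For independent data, Han, Huang and Wang showed that one can match the coverage error of the best look-back window up to logarithmic factors. We give a procedure that needs no independence across periods and whose oracle inequality has coefficient exactly one on the drift. We then find the optimal coefficient of the standard error. With $t$ observations and confidence $1-\delta$, it is $\sqrt{2\log\log t}+\Phi^{-1}(1-\delta)+o(1)$ for independent data and $2\sqrt{2\log\log t}+o(1)$ when the drift may depend on the past. Dependence therefore doubles the price of adaptation, and a single estimator attains both values. For independent data we also prove a finite-sample optimality result: any oracle inequality of this form that some estimator satisfies is satisfied by an estimator in our family, with the same stochastic term and at most eight times the failure probability.
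\end{abstract}

\section{Introduction}\label{sec-intro}

A prediction set is only as trustworthy as the data used to calibrate it. In a deployed system these data accumulate while the environment changes, the model is refitted, and users react to earlier predictions. Old scores then misrepresent the present, recent scores are few, and the changes themselves depend on what has been observed. \citet{HHW24b} addressed the first two difficulties. Given independent batches of scores with continuous distribution functions $F_1,\dots,F_t$, they select a look-back window whose sample quantile $\qh$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eqn-HHW}
|F_t(\qh)-(1-\alpha)|\le\min_{k\le t}\bigg\{4\phi(k)+\frac{15}{2}\sqrt{\frac{2\alpha(1-\alpha)\log(8t^2/\delta)}{n_k}}+\frac{24\log(8t^2/\delta)}{n_k}\bigg\}.
\end{equation}
Here $n_k$ counts the scores in the last $k$ periods and $\phi(k)=\max_{t-k<j\le t}\|F_j-F_t\|_\infty$. This is their main theorem, with the constants that its proof gives. We ask what the best inequality of this form is, and how the answer changes without independence.

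\paragraph{Main contributions.} We replace window selection by \emph{crossing estimators}, which return the point where two envelopes of order statistics cross. We prove three results about them.
\begin{itemize}
\item An oracle inequality holds when each $F_j$ depends arbitrarily on the past (Theorem~\ref{thm-oracle}). The drift has coefficient one, and undercoverage and overcoverage each get their own best window. The bound is always smaller than \eqref{eqn-HHW}. Rules that select a window cannot in general reach coefficient one (Proposition~\ref{prop-selection}).
\item With one score per period, we determine the optimal multiplier of $\sqrt{\alpha(1-\alpha)/k}$ up to an additive $o(1)$, with and without independence (Theorem~\ref{thm-exact}). The ratio of the two multipliers tends to two.
\item For independent data and any batch sizes, crossing estimators attain every attainable oracle inequality, with no loss in the error bound and a factor of eight in the failure probability (Theorem~\ref{thm-complete}).
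\end{itemize}

\paragraph{Related works.} Weighted conformal prediction \citep{BCR23} bounds marginal coverage for weights fixed in advance, and adaptive conformal inference \citep{GCa21} controls a long-run average. Like \citet{HHW24b}, we study training-conditional coverage \citep{Vov12} at one given time. More recently, \citet{LRC26} obtained cumulative training-conditional errors that are minimax up to logarithms for independent data. \citet{Hal26} studied the marginal coverage of rolling windows under local stationarity, mixing and density conditions.

Adaptive windows for other targets were developed by \citet{MUp23} and \citet{HHW24a}. Applied to half-lines, Theorem~1 of \citet{MUp23} already gives an error of order $\min_k\{\phi(k)+\sqrt{\log(\log(k+1)/\delta)/k}\}$ for independent observations. An iterated logarithm in the upper bound is thus not new. \citet{BTN25} measure the drift of a mean by averages over recent windows, at the cost of a logarithmic factor; we use the same kind of measure in the second part of Theorem~\ref{thm-oracle}. Iterated logarithms are known to be necessary in sequential testing \citep{Far64}. \citet{VFL23} identified $\sqrt{2\log\log t}$ as the detection threshold for one change point in independent Gaussian data, and showed that the threshold depends on the location of the change. The leading term of our result for independent data is the counterpart of theirs. \citet{DGa11} analysed Lepski's method with martingale noise and a random oracle rate. We know of no earlier result that identifies the cost of dependence.

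Our tools have several sources. Intersecting confidence intervals is a form of the method of \citet{Lep90} due to \citet{GNe97}, and our intervals are confidence sequences for a quantile \citep{DRo67,HRa22}. \citet{HHW24b} compare the sample quantile of one window with that of uniform variables; we apply this comparison to the whole estimator, using the transform of \citet{Ros52}. The proof of Theorem~\ref{thm-complete} uses stochastic curtailment \citep{LSH82,KvM25} and a monotonicity argument of the kind found in complete class theorems \citep{BCS80}. Our lower bound under dependence hides a drift by compensating for it, as in models of inconspicuous insider trading \citep{Bac92}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. By convention $\inf\varnothing=\min\varnothing=\infty$ and $\infty\cdot0=0$, and every cumulative distribution function (CDF) has $F(-\infty)=0$ and $F(\infty)=1$. The standard normal CDF is $\Phi$, total variation distance is $\TV$, and $\kl(p\|p')$ is the Kullback--Leibler divergence between Bernoulli laws. The symbols $\PP_p$ and $\EE_p$ refer to i.i.d.\ Bernoulli$(p)$ bits. Throughout,
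\[
\gamma=1-\alpha,\qquad \sigma=\sqrt{\alpha(1-\alpha)}.
\]

\paragraph{Outline.} Section~\ref{sec-setup} sets up the model and Section~\ref{sec-methods} defines crossing estimators. Section~\ref{sec-theory} states the oracle inequality and the optimality results, and Section~\ref{sec-discussions} lists what remains open. Full proofs are in the appendices.

\section{Problem setup}\label{sec-setup}

We first describe how the data arrive, and then express coverage in terms of a quantile.

\subsection{Predictive inference}

Let $(\cF_j)_{j=0}^t$ be a filtration and let $B_1,\dots,B_t\ge1$ be deterministic batch sizes. Before period $j$, the environment fixes a distribution $\cP_j$ on $\mathcal X\times\mathcal Y$ and the user fixes a conformity score $s_j:\mathcal X\times\mathcal Y\to\RR$. Both are $\cF_{j-1}$-measurable. The batch $\{(x_{j,i},y_{j,i})\}_{i=1}^{B_j}$ is $\cF_j$-measurable and is i.i.d.\ from $\cP_j$ given $\cF_{j-1}$. The test point $(x_t,y_t)$ has law $\cP_t$ given $\cF_t$.

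\begin{problem}[Predictive inference]\label{prob-PI}
For a given $\alpha\in(0,1)$, use the $t$ batches to build a set-valued map $\widehat C_t$ for which $\PP(y_t\in\widehat C_t(x_t)\mid\cF_t)$ is close to $1-\alpha$ with high probability.
\end{problem}

The setting of \citet{HHW24b} is the case of deterministic $\cP_j$ and one fixed score $s_1=\dots=s_t$. Here the environment may react to past data, and the model behind $s_j$ may be trained on all earlier calibration batches.

\subsection{Reduction to quantile estimation}

Let $u_{j,i}=s_j(x_{j,i},y_{j,i})$, so that each point keeps the score it received on arrival. Only the following properties of the scores are used.

\begin{assumption}[Sequential sampling]\label{ass-seq}
The scores $u_{j,1},\dots,u_{j,B_j}$ are $\cF_j$-measurable. Given $\cF_{j-1}$, they are i.i.d.\ with a continuous, $\cF_{j-1}$-measurable CDF $F_j$.
\end{assumption}

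We call the class of all such processes the \emph{sequential model}. The \emph{independent model} is the subclass in which $F_1,\dots,F_t$ are deterministic; the batches are then independent. For any threshold $\qt$ computed from the scores, the set $\{y:s_t(x_t,y)\le\qt\}$ has conditional coverage $F_t(\qt)$. It is therefore enough to solve the next problem.

\begin{problem}[Quantile estimation]
Find an estimator $\qt$ for which $|F_t(\qt)-\gamma|$ is small with high probability.
\end{problem}

An \emph{estimator} is any measurable function of the scores and an independent random seed, with values in $[-\infty,\infty]$. \emph{Window $k$} consists of the last $k$ periods and contains $n_k=\sum_{j=t-k+1}^tB_j$ scores. We measure its drift in each direction by
\[
\phi^+(k)=\max_{t-k<j\le t}\sup_x\{F_t(x)-F_j(x)\},\qquad
\phi^-(k)=\max_{t-k<j\le t}\sup_x\{F_j(x)-F_t(x)\}.
\]
Both are nonnegative and nondecreasing in $k$, and $\phi=\phi^+\vee\phi^-$. In the sequential model they are random, and so is the best window.

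\section{Methodology}\label{sec-methods}

This section defines a family of estimators whose error splits into the drift and a term with known law. We then pick an explicit member of the family.

\subsection{A pathwise bias-variance decomposition}

Let $S_k(x)$ be the number of scores in window $k$ that are at most $x$, and let $Q_k(c)=\inf\{x\in\RR:S_k(x)\ge c\}$. This is the $\lceil c\rceil$-th smallest score in the window if $0<c\le n_k$. It equals $-\infty$ if $c\le0$ and $\infty$ if $c>n_k$.

\begin{definition}[Crossing estimator]\label{def-crossing}
Given thresholds $a_k,b_k\in[-\infty,\infty]$ for $k\in[t]$, put
\begin{equation}\label{eqn-crossing}
L_k=\max_{i\le k}Q_i(a_i),\qquad U_k=\min_{i\le k}Q_i(b_i),\qquad \qh=\min_{k\in[t]}\,(L_k\vee U_k).
\end{equation}
The thresholds may be drawn at random, independently of the process.
\end{definition}

The envelope $L_k$ rises with $k$ and $U_k$ falls. If they never cross, then $\qh=U_t$. The estimator also inverts a sequential test that reads the data backward in time. For a sequence $S=(S_1,\dots,S_t)$, let
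\[
\tau^+=\min\{k:S_k\ge b_k\},\qquad \tau^-=\min\{k:S_k<a_k\}.
\]
We write $\tau^\pm(x)$ when $S_k=S_k(x)$. Under $\PP_p$, each score is replaced by a bit and $S_k$ is the number of ones in window $k$. For real $x$ we have $L_k\vee U_k\le x$ if and only if $\tau^+(x)\le k<\tau^-(x)$. Hence
\begin{equation}\label{eqn-duality}
\qh\le x\quad\Longleftrightarrow\quad\tau^+(x)<\tau^-(x).
\end{equation}

Now let $V_{j,i}=F_j(u_{j,i})$. Define $Q_k^*$, $L_k^*$ and $U_k^*$ as above from the $V_{j,i}$, with the values $-\infty$ and $\infty$ replaced by $0$ and $1$. The next result is proved in Appendix~\ref{sec-proof-decomp}.

\begin{theorem}[Pathwise decomposition]\label{thm-decomp}
Under Assumption~\ref{ass-seq}, the $V_{j,i}$ are i.i.d.\ $\Unif(0,1)$, and every crossing estimator satisfies
\[
(L_k^*\wedge U_k^*)-\phi^-(k)\le F_t(\qh)\le(L_k^*\vee U_k^*)+\phi^+(k)\qquad\text{for all }k\in[t].
\]
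\end{theorem}

The decomposition applies to the adaptive estimator itself, for all windows at once. The drift is thus counted only once, and it never has to be estimated.

\subsection{Thresholds for quantile estimation and predictive inference}

For $n\ge1$ and $h>0$, define
\[
r(n,h)=\sigma\sqrt{\frac{2h}{n}}+\frac{h}{3n},\qquad w(n,h)=2\sigma\sqrt{\frac{2h}{n}}+\frac{4h}{n}.
\]
Given a grid $\cK\subseteq[t]$ and levels $h_k>0$, we use
\begin{equation}\label{eqn-thresholds}
a_k=n_k[\gamma-r(n_k,h_k)],\quad b_k=n_k[\gamma+r(n_k,h_k)]\quad\text{for }k\in\cK,
\end{equation}
and $(a_k,b_k)=(-\infty,\infty)$ for $k\notin\cK$. Algorithm~\ref{alg} takes a doubling grid. Its windows contain at most $2n_t$ scores in total, so it runs in time $O(n_t)$.

\begin{algorithm}[h]
\caption{Crossing estimator for quantile estimation and predictive inference}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} Scores $\{u_{j,i}\}$, current score function $s_t$, and $\alpha,\delta\in(0,1)$.
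\STATE Let $k_1=1$ and $k_{s+1}=\min\{k\in[t]:n_k\ge2n_{k_s}\}$. Let $\cK=\{k_1,\dots,k_m\}$ collect the finite terms.
\STATE For $k_s\le k<k_{s+1}$, set $J_k=s\wedge(m+1-s)$ and $h_k=\log(14J_k^2/\delta)$.
\STATE Compute $\qh$ from \eqref{eqn-crossing} with the thresholds \eqref{eqn-thresholds}.
\RETURN $\qh$ and $\widehat C_t(\cdot)=\{y:s_t(\cdot,y)\le\qh\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{sec-theory}

We begin with the guarantee for Algorithm~\ref{alg}. Write $F_{t,i}=n_i^{-1}\sum_{j=t-i+1}^tB_jF_j$.

\begin{theorem}[Oracle inequality]\label{thm-oracle}
Let Assumption~\ref{ass-seq} hold and put $\psi(k)=4\sigma\sqrt{h_k/n_k}+8h_k/n_k$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eqn-oracle}
-\min_{k\in[t]}\{\phi^-(k)+\psi(k)\}\le F_t(\qh)-\gamma\le\min_{k\in[t]}\{\phi^+(k)+\psi(k)\}.
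\end{equation}
In the independent model, the statement remains true with $\phi^\pm(k)$ replaced by
\[
\bar\phi^\pm(k)=\max_{i\le k}\sup_x\big\{\pm[F_t(x)-F_{t,i}(x)]\big\}\le\phi^\pm(k).
\]
\end{theorem}

The proof is in Appendix~\ref{sec-proof-oracle}. Since $J_k\le t$, we have $h_k\le2\log(8t^2/\delta)$, so \eqref{eqn-oracle} improves each term of \eqref{eqn-HHW}. Moreover,
\[
J_k\le2+\log_2\Big(\frac{n_k}{n_1}\wedge\frac{n_t}{n_k}\Big).
\]
The price of adaptation is therefore at most an iterated logarithm, and it is a constant for windows that hold a fixed fraction of the data. In the examples, $\alpha$ and $\delta$ are fixed.

\begin{example}[Change point]
Suppose that $F_{t-K+1}=\dots=F_t$, where $K$ may be random. The error is then at most $\psi(K)$. This holds even if the environment watches the scores and decides as it goes when to stop changing.
\end{example}

\begin{example}[Bounded drift with refitting]
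Let $B_j=1$, and let the model be updated after each observation. Suppose that the update and the environment together give $\|F_{j+1}-F_j\|_\infty\le\Delta$ for a small unknown $\Delta$. For $t\ge1/\Delta$, the error is $O((\Delta\log\log\Delta^{-1})^{1/3})$. If the scores only become stochastically smaller, then $\phi^-(t)=0$, and the coverage is at least $\gamma-O(t^{-1/2})$ whatever the value of $\Delta$.
\end{example}

\begin{example}[One anomalous period]
In the independent model with $B_j=1$, let $F_j=F_t$ except at $j=t-K+1$. The bound \eqref{eqn-HHW} can exceed a constant multiple of $K^{-1/2}$ however large $t$ is. Since $\bar\phi^\pm(t)\le1/K$, our bound is $1/K+O(t^{-1/2})$.
\end{example}

Coefficient one on the drift cannot be obtained by a better analysis of window selection. For $t=3$, Theorem~\ref{thm-oracle} gives the bound $\min_k\{\phi(k)+C/\sqrt{n_k}\}$ with $C$ depending only on $\delta$. Appendix~\ref{sec-proof-selection} shows that selection rules have no such guarantee.

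\begin{proposition}[Limits of window selection]\label{prop-selection}
Fix $\alpha\in(0,1)$, $\delta<1/4$ and $C>0$, and let $t=3$. There are batch sizes for which no rule that returns the sample $\gamma$-quantile of a data-dependent window satisfies $|F_t(\qt)-\gamma|\le\min_k\{\phi(k)+C/\sqrt{n_k}\}$ with probability at least $1-\delta$ throughout the independent model.
\end{proposition}

We turn to the best possible constants. Let $B_j=1$ for all $j$, and consider the requirement
\begin{equation}\label{eqn-requirement}
\PP\bigg(|F_t(\qt)-\gamma|\le\min_{k\in[t]}\Big\{A\phi(k)+\frac{\lambda\sigma}{\sqrt k}\Big\}\bigg)\ge1-\delta.
\end{equation}
Let $\lambda_{\rm ind}(t,A)$ be the infimum of those $\lambda\ge0$ for which some estimator satisfies \eqref{eqn-requirement} throughout the independent model. Define $\lambda_{\rm seq}(t,A)$ in the same way for the sequential model.

\begin{theorem}[Exact price of adaptation]\label{thm-exact}
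Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. For every $A\in[1,\infty]$, as $t\to\infty$,
\begin{align*}
\lambda_{\rm ind}(t,A)&=\sqrt{2\log\log t}+\Phi^{-1}(1-\delta)+o(1),\\
\lambda_{\rm seq}(t,A)&=2\sqrt{2\log\log t}+o(1).
\end{align*}
One crossing estimator, depending only on $t$ and $\alpha$, attains both expansions with $A=1$. For $A\in[0,1)$, both quantities are at least $c\sqrt t$ for some $c=c(\alpha,\delta,A)>0$.
\end{theorem}

Thus the coefficient of the drift cannot be lowered, and raising it gains only $o(1)$ in $\lambda$. We explain the factor two here and give the full proof in Appendix~\ref{sec-proof-exact}.

\begin{proof}[\bf Proof sketch for Theorem~\ref{thm-exact}]
Let $\ell=\sqrt{2\log\log t}$. There are about $\log t$ nearly independent window scales, so the thresholds must lie $\ell$ standard errors away from $\gamma$ to avoid false crossings. A shift is detected once it exceeds this margin plus the noise in the best window. For independent data that window is deterministic, and its noise adds $\Phi^{-1}(1-\delta)$ standard errors. Under dependence the window is random, and its noise may add another $\ell$.

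The environment can force this second loss even though it cannot foresee the noise. At each scale it starts, with small probability, a shift of almost $2\ell$ standard errors, and abandons it as soon as the data begin to reveal it. When it has not started a shift, it drifts slightly in the opposite direction, so that the observed scores are exactly i.i.d. With probability tending to one, some shift survives its whole scale. The environment then keeps that shift until time $t$, which changes the law of the data by only $o(1)$.
\end{proof}

Theorem~\ref{thm-exact} is asymptotic and concerns one shape of the stochastic term. In the independent model we can handle all shapes and all sample sizes. The proof is in Appendix~\ref{sec-proof-complete}.

\begin{theorem}[Finite-sample optimality]\label{thm-complete}
Fix $t$, the batch sizes, $\alpha\in(0,1)$, $\delta\in(0,1/8)$, $A\in[0,\infty]$ and $\xi_1,\dots,\xi_t\ge0$. Suppose that, throughout the independent model, some estimator satisfies
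\[
\PP\Big(|F_t(\qt)-\gamma|\le\min_{k}\{A\phi(k)+\xi_k\}\Big)\ge1-\delta.
\]
Then there is a crossing estimator with random thresholds such that, throughout the same model,
\[
\PP\Big(-\min_k\{\phi^-(k)+\xi_k\}\le F_t(\qh)-\gamma\le\min_k\{\phi^+(k)+\xi_k\}\Big)\ge1-8\delta.
\]
The law of its thresholds can be found by linear programming, without knowledge of $\qt$.
\end{theorem}

Finally we return to Problem~\ref{prob-PI}. The conditional coverage of $\widehat C_t$ is $F_t(\qh)$, so Theorem~\ref{thm-oracle} gives the following.

\begin{corollary}
Under Assumption~\ref{ass-seq}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\big|\PP(y_t\in\widehat C_t(x_t)\mid\cF_t)-(1-\alpha)\big|\le\min_{k\in[t]}\bigg\{\phi(k)+4\sqrt{\frac{\alpha(1-\alpha)h_k}{n_k}}+\frac{8h_k}{n_k}\bigg\}.
\]
If $s_1=\dots=s_t$, then $\phi(k)\le\max_{t-k<j\le t}\TV(\cP_j,\cP_t)$.
\end{corollary}

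\section{Discussions}\label{sec-discussions}

Adapting to unknown drift costs nothing in the bias term. Its cost in the stochastic term can be computed exactly, and it doubles when the drift may react to the data. Several questions remain. Theorem~\ref{thm-exact} treats one score per period with $\alpha$ and $\delta$ fixed, and its remainders vanish slowly, so Algorithm~\ref{alg} is the version with a usable finite-sample bound. We do not know the best factor in Theorem~\ref{thm-complete}, or whether that theorem has an analogue in the sequential model. Under dependence our bounds are informative when the conditional laws change slowly or rarely. For conditional laws that fluctuate quickly, coverage under the marginal law is a more suitable target and calls for other assumptions.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm-decomp}}\label{sec-proof-decomp}

Given $\cF_{j-1}$, the variables $V_{j,1},\dots,V_{j,B_j}$ are i.i.d.\ uniform because $F_j$ is continuous. The variables from earlier periods are $\cF_{j-1}$-measurable. Hence the whole array is i.i.d.\ uniform.

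If $k\le l$ then $L_k\le L_l$, and if $k\ge l$ then $U_k\le U_l$. In both cases $L_k\wedge U_k\le L_l\vee U_l$. Minimizing over $l$ and using the definition of $\qh$ gives
\begin{equation}\label{eqn-sandwich}
L_k\wedge U_k\le\qh\le L_k\vee U_k\qquad\text{for all }k.
\end{equation}
Every score in window $k$ satisfies $V_{j,i}-\phi^-(k)\le F_t(u_{j,i})\le V_{j,i}+\phi^+(k)$. Order statistics are monotone in their arguments and commute with the nondecreasing map $F_t$. So for all $l\le k$ and all $c$,
\[
Q_l^*(c)-\phi^-(k)\le F_t(Q_l(c))\le Q_l^*(c)+\phi^+(k).
\]
This includes the case $Q_l(c)=\pm\infty$, where $F_t(Q_l(c))=Q_l^*(c)$. Since $F_t$ also commutes with finite maxima and minima, applying it to \eqref{eqn-sandwich} proves the theorem. \qed

\medskip
For later use, let $N_k(p)$ count the $V_{j,i}\le p$ in window $k$, where $p\in(0,1)$. The sequence $(N_k(p))_k$ has the law of $(S_k)_k$ under $\PP_p$, and
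\begin{equation}\label{eqn-count}
Q_k^*(c)\le p\quad\Longleftrightarrow\quad N_k(p)\ge c.
\end{equation}
It follows that
\begin{equation}\label{eqn-coin}
\begin{aligned}
\PP(L_k^*\vee U_k^*>p)&\le\PP_p(\tau^+>k)+\PP_p(\tau^-\le k),\\
\PP(L_k^*\wedge U_k^*\le p)&\le\PP_p(\tau^->k)+\PP_p(\tau^+\le k).
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm-oracle}}\label{sec-proof-oracle}

First take any grid and levels in \eqref{eqn-thresholds}. Write $w_k=w(n_k,h_k)$ and $\eta=\sum_{k\in\cK}e^{-h_k}$. By \eqref{eqn-count} and Lemma~\ref{lem-Bernstein}, for $k\in\cK$ each of the inequalities
\[
Q_k^*(a_k)\le\gamma,\qquad Q_k^*(b_k)\ge\gamma,\qquad Q_k^*(a_k)\ge\gamma-w_k,\qquad Q_k^*(b_k)\le\gamma+w_k
\]
fails with probability at most $e^{-h_k}$. The third is automatic if $\gamma-w_k\le0$, and the fourth if $\gamma+w_k\ge1$. When they all hold, $\gamma-w_k\le L_k^*\le\gamma\le U_k^*\le\gamma+w_k$ for every $k\in\cK$. Theorem~\ref{thm-decomp} yields
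\begin{equation}\label{eqn-grid}
\PP\Big(-\phi^-(k)-w_k\le F_t(\qh)-\gamma\le\phi^+(k)+w_k\ \text{ for all }k\in\cK\Big)\ge1-4\eta.
\end{equation}

In Algorithm~\ref{alg}, $4\eta\le(4\delta/14)\cdot2\sum_{s\ge1}s^{-2}<\delta$. For $k\in[t]$, let $k'$ be the largest grid point not exceeding $k$. Then $n_k<2n_{k'}$ and $h_k=h_{k'}$, so $w_{k'}\le\psi(k)$. Also $\phi^\pm(k')\le\phi^\pm(k)$. Thus \eqref{eqn-grid} implies \eqref{eqn-oracle}.

Now assume the independent model. Let $k$ minimize $\bar\phi^+(k)+\psi(k)$, and call the minimum $R$. If $\gamma+R\ge1$, the upper bound is trivial. Otherwise choose $x$ with $F_t(x)=\gamma+R$. For $i\le k'$, the count $S_i(x)$ is a sum of independent bits with average mean $F_{t,i}(x)\ge\gamma+w_{k'}$. Lemma~\ref{lem-Bernstein} gives $\PP(\tau^-(x)\le k')\le\eta$ and $\PP(\tau^+(x)>k')\le\eta$. Outside these events, $\qh\le x$ by \eqref{eqn-duality}, and so $F_t(\qh)\le\gamma+R$.

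For the lower bound, define $k$ and $R$ from $\bar\phi^-$. If $\gamma-R>0$, choose $x$ with $F_t(x)=\gamma-R$. The same lemma gives $\tau^-(x)\le k'<\tau^+(x)$, and hence $\qh>x$, with probability at least $1-2\eta$. The total failure probability is at most $4\eta<\delta$. \qed

\subsection{Proof of Proposition~\ref{prop-selection}}\label{sec-proof-selection}

Let $(B_1,B_2,B_3)=(n^3,n,1)$ and $d=C/\sqrt n$, and let $n\to\infty$. Take $F_1=\Unif(0,1)$ and $F_2=\Unif(2d,1+2d)$. In scenario I let $F_3=F_2$, and in scenario II let $F_3=\Unif(d,1+d)$. The two laws of the data are at total variation distance $d=o(1)$. Write $q_k$ for the sample quantile of window $k$. In both scenarios $q_3=\gamma+O_{\PP}(n^{-3/2})$, and $\sqrt n(q_2-\gamma-2d)$ converges in law to $N(0,\sigma^2)$.

Suppose that a selection rule has the stated guarantee. In scenario I, $\phi(2)=0$, so the permitted error is at most $d$. With probability tending to one, both $q_1$ and $q_3$ exceed it, because $F_3(q_1)$ is uniform and $F_3(q_3)-\gamma=-2d+O_\PP(n^{-3/2})$. The rule therefore selects $k=2$ with probability at least $1-\delta-o(1)$, and the same is true in scenario II.

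In scenario II, $\phi(3)=d$, so the permitted error is at most $d+Cn^{-3/2}$. The error of $q_2$ exceeds this with probability tending to $1/2$. The rule thus fails with probability at least $1/2-\delta-o(1)$, which is greater than $\delta$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm-exact}}\label{sec-proof-exact}

Write $\ell=\sqrt{2\log\log t}$, so that $e^{\ell^2/2}=\log t$, and write $z=\Phi^{-1}(1-\delta)$. Fix $\varepsilon>0$. All asymptotic notation refers to $t\to\infty$ with $\alpha,\delta,\varepsilon$ fixed, and is uniform over windows and distributions. By monotonicity in $A$, the two expansions follow from upper bounds for $A=1$ and lower bounds for $A=\infty$.

\paragraph{Step 1: the estimator and the sequential upper bound.}
Let $\rho=1+\ell^{-2}$, and let $\cK$ consist of the terms of $k_1=1$, $k_{s+1}=\lceil\rho k_s\rceil$ that lie in $[t]$. Then $|\cK|=O(\ell^2\log t)$, and each $k\in[t]$ has a grid point $k'$ with $k'\le k<\rho k'$. Use \eqref{eqn-thresholds} with
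\[
h_k=\sqrt\ell\quad\text{if }k<\ell^5,\qquad h_k=\ell^2/2+3\log\ell\quad\text{if }k\ge\ell^5.
\]
Then $\eta=\sum_{k\in\cK}e^{-h_k}\le\ell^5e^{-\sqrt\ell}+O(1/\ell)=o(1)$. With $r_k=r(k,h_k)$ and $w_k=w(k,h_k)$,
\begin{equation}\label{eqn-rw}
\sqrt k\,r_k/\sigma=\ell+o(1),\qquad \sqrt k\,w_k/\sigma=2\ell+o(1)\qquad\text{for }k\ge\ell^5,
\end{equation}
and both quantities are $O(\sqrt\ell)$ for $k<\ell^5$. Since $\ell(\sqrt\rho-1)=o(1)$, we get $w_{k'}\le(2\ell+o(1))\sigma/\sqrt k$ for every $k$. By \eqref{eqn-grid}, $\lambda_{\rm seq}(t,1)\le2\ell+o(1)$.

\paragraph{Step 2: the independent upper bound.}
Keep the same estimator and assume the independent model. Let $\lambda=\ell+z+\varepsilon$, and let $k$ minimize $\phi(k)+\lambda\sigma/\sqrt k$ over $\cK$. Put $\xi=\lambda\sigma/\sqrt k$ and $R=\phi(k)+\xi$. We show that
\begin{equation}\label{eqn-ind-goal}
\PP(|F_t(\qh)-\gamma|>R)\le\Phi(-z-\varepsilon)+o(1).
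\end{equation}
The right side is eventually below $\delta$. Passing from $\cK$ to $[t]$ replaces $\lambda$ by $\sqrt\rho\,\lambda=\lambda+o(1)$, so this proves the upper bound.

Suppose first that $0<\gamma-R$ and $\gamma+R<1$. Choose $x^-<x^+$ with $F_t(x^\pm)=\gamma\pm R$. The event in \eqref{eqn-ind-goal} implies $\qh>x^+$ or $\qh\le x^-$. For all periods $j$ in window $k$, we have $F_j(x^+)\ge\gamma+\xi$ and $F_j(x^-)\le\gamma-\xi$. Define
\begin{gather*}
E^+=\{S_k(x^+)<b_k\},\qquad E^-=\{S_k(x^-)\ge a_k\},\\
\Omega=\big\{\tau^-(x^+)>k,\ \ \tau^+(x^-)>k,\ \ S_k(x^-)\le\gamma k\le S_k(x^+)\big\}.
\end{gather*}
Lemma~\ref{lem-Bernstein} and Chebyshev's inequality give $\PP(\Omega^c)\le2\eta+1/(2\sigma^2\lambda^2)=o(1)$. Next,
\[
\PP(E^+)\le\PP\big(\Bin(k,\gamma+\xi)<k(\gamma+r_k)\big)\le\Phi(-z-\varepsilon)+o(1).
\]
For $k\ge\ell^5$, the last inequality follows from \eqref{eqn-rw}, $\xi=o(1)$ and the Berry--Esseen theorem. For $k<\ell^5$, it follows from Chebyshev's inequality, because $\sqrt k(\xi-r_k)\to\infty$. The same bound holds for $\PP(E^-)$.

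A union bound would now lose a factor of two. We avoid it by showing that the older data decide which of $E^+$ and $E^-$ matters. For $i>k$, let $\widetilde S_i=\gamma k+S_i(x^+)-S_k(x^+)$, and let
\[
H=\big\{\text{for some }i>k:\ \widetilde S_i\ge b_i\text{ and }\widetilde S_l\ge a_l\text{ for all }k<l\le i\big\}.
\]
This event depends only on scores outside window $k$, so it is independent of $E^+$ and of $E^-$. On $\Omega$ we have $S_i(x^-)\le\widetilde S_i\le S_i(x^+)$ for all $i>k$. We now use \eqref{eqn-duality} twice.
\begin{itemize}
\item On $\Omega$, each of the events $(E^+)^c$ and $H$ implies $\tau^+(x^+)<\tau^-(x^+)$. Hence $\Omega\cap\{\qh>x^+\}\subseteq E^+\cap H^c$.
\item On $\Omega\cap\{\qh\le x^-\}$ we have $k<\tau^+(x^-)<\tau^-(x^-)$. Then $E^-$ holds, and $H$ holds with $i=\tau^+(x^-)$.
\end{itemize}
The probability in \eqref{eqn-ind-goal} is therefore at most $\PP(\Omega^c)+\PP(E^+)\PP(H^c)+\PP(E^-)\PP(H)$, which gives the claim.

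If $\gamma-R\le0$ and $\gamma+R<1$, only $\qh>x^+$ can cause failure. That event lies in $E^+\cup\{\tau^-(x^+)\le k\}$, so \eqref{eqn-ind-goal} again holds. The case $\gamma-R>0$, $\gamma+R\ge1$ is symmetric, and in the remaining case failure is impossible.

\paragraph{Step 3: the distributions used in the lower bounds.}
For $p\in(0,1)$, let $G_p$ be the CDF of $p\,\Unif(-1,0)+(1-p)\Unif(0,1)$. A draw $u$ from $G_p$ is determined by the Bernoulli$(p)$ bit $\mathbf 1\{u<0\}$ and the independent uniform variable $|u|$. Let $P_0$ be the law under which all $F_j=G_\gamma$. Put $K=\lceil\ell^4\rceil$, and let $\cN$ be the set of powers of $K$ in $[t^{1/3},t^{2/3}]$. Its size is of order $\log t/\log\ell$.

Suppose that $\qt$ satisfies \eqref{eqn-requirement} with $A=\infty$ and some $\lambda\in[\ell/2,2\ell]$. Set $\mu=\lambda+\varepsilon$, and for $n\in\cN$ define
\[
p_n=\gamma+\frac{\sigma\mu}{\sqrt n},\qquad D_n=\bigg\{\frac{\sigma\varepsilon}{\sqrt n}\le-\qt\le\frac{2\sigma\mu}{\gamma\sqrt n}\bigg\}.
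\]
For large $t$ the events $D_n$ are disjoint, since $\sqrt K/\mu\to\infty$. We claim that
\begin{equation}\label{eqn-forced}
\text{if $F_j=G_{p_n}$ throughout window $n$ and the event in \eqref{eqn-requirement} occurs, then $D_n$ occurs.}
\end{equation}
Indeed, $\phi(n)=0$, so $p_n-G_{p_n}(\qt)$ lies in $[\sigma\varepsilon/\sqrt n,\,2\sigma\mu/\sqrt n]$. For large $t$ this forces $\qt\in(-1,0)$, where $p_n-G_{p_n}(\qt)=-p_n\qt$. The claim follows from $\gamma\le p_n\le1$.

\paragraph{Step 4: the independent lower bound.}
Take $\lambda=\ell+z-2\varepsilon$, so that $\mu=\ell+z-\varepsilon$. By disjointness, some $n\in\cN$ has $P_0(D_n)\le1/|\cN|$. Let $P_n$ be the independent law with $F_j=G_{p_n}$ in window $n$ and $F_j=G_\gamma$ before it. With $\Lambda=dP_n/dP_0$, \eqref{eqn-forced} gives
\[
1-\delta\le P_n(D_n)\le\frac1\ell+P_n\big(\log\Lambda>\log(|\cN|/\ell)\big).
\]
Under $P_n$, the variable $\log\Lambda$ is an increasing affine function of a $\Bin(n,p_n)$ variable. Its mean is $n\,\kl(p_n\|\gamma)=\mu^2/2+o(1)$ and its standard deviation is $\mu+o(1)$, because $\mu^3/\sqrt n\to0$. Also $\log(|\cN|/\ell)=\ell^2/2-O(\log\ell)$, so
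\[
\frac{\log(|\cN|/\ell)-\mu^2/2}{\mu}\to-(z-\varepsilon).
\]
The central limit theorem gives $1-\delta\le\Phi(z-\varepsilon)+o(1)$, which is false for large $t$. Hence $\lambda_{\rm ind}(t,\infty)\ge\ell+z-2\varepsilon$ for large $t$.

\paragraph{Step 5: the sequential lower bound.}
Take $\lambda=2\ell-7\varepsilon$, so that $\mu=2\ell-6\varepsilon$. Under $P_0$ we have $\phi(t)=0$, and the event in \eqref{eqn-requirement} implies $-\qt\le\sigma\lambda/(\gamma\sqrt t)<\sigma\varepsilon t^{-1/3}$ for large $t$. So $D=\bigcup_{n\in\cN}D_n$ satisfies
\begin{equation}\label{eqn-null}
P_0(D)\le\delta.
\end{equation}

We build two processes with $F_j=G_{\theta_j}$. For $n\in\cN$, \emph{block $n$} consists of the periods $t-n+1,\dots,t-n/K$. The blocks are disjoint, and block $n$ has length $N=n(1-1/K)$.

In the first process, $\theta_j=\gamma$ outside the blocks. Inside block $n$, the $\theta_j$ follow the rule of Lemma~\ref{lem-hide} with $p=p_n$, $c=\varepsilon\ell$ and a fresh hidden coin. Call block $n$ \emph{successful} if $\theta_j=p_n$ throughout it. By Lemma~\ref{lem-hide}, the scores have law exactly $P_0$. Different blocks succeed independently. By Lemmas~\ref{lem-hide} and~\ref{lem-tube}, each does so with probability at least
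\[
\frac{c_\varepsilon}{2}\exp\big(-2\varepsilon\ell-\mu^2/8\big)=\frac{c_\varepsilon}{2}\,e^{-9\varepsilon^2/2}\cdot\frac{e^{\varepsilon\ell}}{\log t}.
\]
These lower bounds sum over $\cN$ to a quantity of order $e^{\varepsilon\ell}/\log\ell$, which tends to infinity. So some block succeeds with probability $1-o(1)$.

The second process agrees with the first until the end of the earliest successful block, or until time $t$ if there is none. If that block is $n$, it uses $\theta_j=p_n$ in the remaining $n/K$ periods. Call its law $P_1$. It satisfies Assumption~\ref{ass-seq} with $\cF_j$ generated by the hidden coins and the first $j$ scores. With probability $1-o(1)$, there is an $n\in\cN$ such that $F_j=G_{p_n}$ throughout window $n$. By \eqref{eqn-forced},
\begin{equation}\label{eqn-alt}
P_1(D)\ge1-\delta-o(1).
\end{equation}

To compare the two processes, condition on the scores and coins used up to the end of the earliest successful block $n$. The coins of later blocks are independent of this information. The remaining $n/K$ scores are therefore i.i.d.\ from $G_\gamma$ in the first process, and they are i.i.d.\ from $G_{p_n}$ in the second. The Kullback--Leibler divergence between these conditional laws is
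\[
\frac nK\,\kl(p_n\|\gamma)\le\frac nK\cdot\frac{(p_n-\gamma)^2}{\sigma^2}=\frac{\mu^2}{K}=O(\ell^{-2}).
\]
By Pinsker's inequality, the laws of the scores in the two processes are at total variation distance $O(1/\ell)$. Then \eqref{eqn-null} and \eqref{eqn-alt} give $1-2\delta\le o(1)$, which is false for large $t$. Hence $\lambda_{\rm seq}(t,\infty)\ge2\ell-7\varepsilon$ for large $t$.

The hidden coins are only a device of the proof. Once they are fixed, each $F_j$ is a function of the earlier scores. A guarantee for every value of the coins also holds on average, so the lower bound remains true when $(\cF_j)$ is required to be the natural filtration of the scores.

\paragraph{Step 6: the case $A<1$.}
Let $d=\frac12\min\{\alpha,\gamma,\frac12-\delta\}$. Take $F_j=\Unif(0,1)$ for $j<t$, and let $F_t$ be either $\Unif(d,1+d)$ or $\Unif(-d,1-d)$. In both cases $\phi(t)\le d$. If $Ad+\lambda\sigma/\sqrt t<d$, the event in \eqref{eqn-requirement} forces $\qt>\gamma$ in the first case and $\qt<\gamma$ in the second. The two laws are at total variation distance $2d<1-2\delta$, so \eqref{eqn-requirement} cannot hold for both. Thus $\lambda_{\rm seq}(t,A)\ge\lambda_{\rm ind}(t,A)\ge(1-A)d\sqrt t/\sigma$. \qed

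\subsection{Proof of Theorem~\ref{thm-complete}}\label{sec-proof-complete}

The drift terms are nondecreasing in $k$, so replacing $\xi_k$ by $\min_{i\le k}\xi_i$ changes none of the minima. We may thus assume that $\xi_k$ is nonincreasing. If $\xi_t\ge\alpha$, the crossing estimator $\qh=\infty$ works, and if $\xi_t\ge\gamma$, then $\qh=-\infty$ works. Otherwise both $p_-=\gamma-\xi_t$ and $p_+=\gamma+\xi_t$ lie in $(0,1)$.

We use the laws $G_p$ from Step~3 of Appendix~\ref{sec-proof-exact}, for which $G_p(0)=p$. Let $T$ be the conditional probability of $\{\qt<0\}$ given the bits $\mathbf 1\{u_{j,i}<0\}$. This is one fixed function of the bits, whatever their success probabilities are. Let
\[
Z_k=\EE_{p_-}[\,T\mid\text{the bits in window }k\,]\in[0,1].
\]
If all $F_j=G_p$ with $p<p_-$, then $\qt<0$ violates the assumed inequality. Letting $p\uparrow p_-$ gives $\EE_{p_-}T\le\delta$. Next, take $k$ with $\gamma+\xi_k<1$. Let $F_j=G_p$ with $p>\gamma+\xi_k$ in window $k$, and $F_j=G_{p_-}$ before it. Now $\qt\ge0$ violates the inequality, so $\EE_pZ_k\ge1-\delta$. By continuity this also holds at $p=\gamma+\xi_k$.

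Under $\PP_{p_-}$, the sequence $(Z_k)$ is a martingale. Put $\tau=\min\{k:Z_k\ge1/2\}$. Doob's maximal inequality, and Markov's inequality for $1-Z_k$, give
\begin{equation}\label{eqn-test-plus}
\PP_{p_-}(\tau\le t)\le2\delta,\qquad \PP_{\gamma+\xi_k}(\tau>k)\le2\delta\quad\text{whenever }\gamma+\xi_k<1.
\end{equation}
By Lemma~\ref{lem-threshold}, there are random integers $b_k$ for which $\tau^+$ also satisfies \eqref{eqn-test-plus}.

Repeat the argument with $1-T$ in place of $T$, with $p_+$ in place of $p_-$, and with zeros counted in place of ones. A rule of the form $n_k-S_k\ge b_k'$ is the rule $S_k<a_k$ with $a_k=n_k-b'_k+1$. We obtain random integers $a_k$ for which
\begin{equation}\label{eqn-test-minus}
\PP_{p_+}(\tau^-\le t)\le2\delta,\qquad \PP_{\gamma-\xi_k}(\tau^->k)\le2\delta\quad\text{whenever }\gamma-\xi_k>0.
\end{equation}

Let $\qh$ be the crossing estimator with these thresholds, and take any law in the independent model. Let $k$ be a deterministic minimizer of $\phi^+(k)+\xi_k$, and put $p=\gamma+\xi_k\ge p_+$. If $p\ge1$, the upper bound is trivial. Otherwise Theorem~\ref{thm-decomp} and \eqref{eqn-coin} give
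\[
\PP\big(F_t(\qh)-\gamma>\phi^+(k)+\xi_k\big)\le\PP_p(\tau^+>k)+\PP_p(\tau^-\le k)\le2\delta+\PP_{p_+}(\tau^-\le t)\le4\delta.
\]
Here we used that $\{\tau^-\le k\}$ is decreasing in the bits. The lower bound is handled in the same way, with a minimizer of $\phi^-(k)+\xi_k$, the second line of \eqref{eqn-coin}, and \eqref{eqn-test-plus}--\eqref{eqn-test-minus}. It also fails with probability at most $4\delta$.

Finally, the proof of Lemma~\ref{lem-threshold} builds the thresholds from any measures with $0\le\nu_k\le\nu_{k-1}*\beta_k$. The conditions \eqref{eqn-test-plus} are linear in these measures, and we have shown that they are feasible. So the law of $(b_k)$ is obtained from a linear program with $O(tn_t)$ variables, and likewise for $(a_k)$. \qed

\section{Technical lemmas}

\begin{lemma}[Bernstein bounds]\label{lem-Bernstein}
Let $S$ be a sum of $n$ independent bits with average mean $\bar p$. Let $h>0$, $r=r(n,h)$ and $w=w(n,h)$. Each of the following events has probability at most $e^{-h}$ under the condition beside it:
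\begin{align*}
&S\ge n(\gamma+r)\quad\text{if }\bar p\le\gamma; && S\le n(\gamma+r)\quad\text{if }\bar p\ge\gamma+w;\\
&S\le n(\gamma-r)\quad\text{if }\bar p\ge\gamma; && S\ge n(\gamma-r)\quad\text{if }\bar p\le\gamma-w.
\end{align*}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-Bernstein}]
The second row follows from the first by flipping the bits. By monotone coupling, we may assume that the condition on $\bar p$ holds with equality. Concavity gives $\mathrm{var}(S)\le n\bar p(1-\bar p)$. Put $y=h/n$. Bernstein's inequality \citep[Theorem~2.10]{BLM13} states that, for either sign,
\[
\PP\Big(\pm(S/n-\bar p)\ge\sqrt{2\bar p(1-\bar p)y}+y/3\Big)\le e^{-h}.
\]
For $\bar p=\gamma$, this is the first claim. For $\bar p=\gamma+w$, we have $\bar p(1-\bar p)\le\sigma^2+w\le(\sigma+2\sqrt y)^2$. The deviation above is then at most $\sigma\sqrt{2y}+(2\sqrt2+\frac13)y$, which is less than $\sigma\sqrt{2y}+\frac{11}{3}y=w-r$.
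\end{proof}

The next two lemmas drive the lower bound under dependence. In both, $\Lambda_i$ is the likelihood ratio of $\PP_p$ to $\PP_\gamma$ on the first $i$ bits, with $\Lambda_0=1$.

\begin{lemma}[Hiding a shift]\label{lem-hide}
Let $\gamma<p<1\wedge2\gamma$, $N\ge1$ and $c>0$. One can draw a hidden coin $I$ and then bits $Y_1,\dots,Y_N$, where $Y_i$ has conditional mean $\theta_i=\theta_i(I,Y_1,\dots,Y_{i-1})\in(0,1)$, in such a way that $Y_1,\dots,Y_N$ are marginally i.i.d.\ Bernoulli$(\gamma)$ and
\[
\PP(\theta_1=\dots=\theta_N=p)\ge\tfrac12e^{-c}\,\PP_p\Big(\max_{i\le N}\log\Lambda_i\le c\Big).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-hide}]
Let $\pi_i=\frac12e^{-c}\Lambda_i$ and draw $I\sim\mathrm{Bernoulli}(\pi_0)$. As long as $\pi_0,\dots,\pi_i\le1/2$, set
\[
\theta_{i+1}=p\quad\text{if }I=1,\qquad \theta_{i+1}=p_i':=\gamma-\frac{\pi_i}{1-\pi_i}(p-\gamma)\quad\text{if }I=0.
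\]
Note that $p_i'\in[2\gamma-p,\gamma]$ and $\pi_ip+(1-\pi_i)p_i'=\gamma$. Once some $\pi_i$ exceeds $1/2$, use $\gamma$ for all later bits.

We claim that every string $y$ of length $i$ along which $\pi_0,\dots,\pi_{i-1}\le1/2$ satisfies
\[
\PP(Y_{1:i}=y)=\PP_\gamma(y),\qquad \PP(Y_{1:i}=y,\ I=1)=\pi_0\PP_p(y)=\pi_i\PP_\gamma(y).
\]
The second identity is immediate from the construction. The first follows by induction on $i$. If both hold for $y$ and also $\pi_i\le1/2$, then $\PP(I=1\mid Y_{1:i}=y)=\pi_i$, so the next bit has conditional mean $\pi_ip+(1-\pi_i)p_i'=\gamma$ given $Y_{1:i}=y$. After some $\pi_i$ exceeds $1/2$, the conditional mean is $\gamma$ by construction. Thus the bits are i.i.d.\ Bernoulli$(\gamma)$.

If $I=1$ and $\max_{i\le N}\log\Lambda_i\le c$, then every $\theta_i$ equals $p$. Summing the second identity over these strings gives the stated bound.
\end{proof}

\begin{lemma}[Probability of staying hidden]\label{lem-tube}
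Fix $\varepsilon>0$. Let $\ell=\sqrt{2\log\log t}$, $\mu=2\ell-6\varepsilon$ and $K=\lceil\ell^4\rceil$. For a multiple $n\ge t^{1/3}$ of $K$, let $p=\gamma+\sigma\mu/\sqrt n$ and $N=n(1-1/K)$. There is $c_\varepsilon>0$ such that, for all large $t$ and all such $n$,
\[
\PP_p\Big(\max_{i\le N}|\log\Lambda_i|\le\varepsilon\ell\Big)\ge c_\varepsilon\exp(-\varepsilon\ell-\mu^2/8).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-tube}]
Call the event $E$. On $[\gamma,p]$ the function $\kl(\cdot\|\gamma)$ increases from $0$ and $\kl(\cdot\|p)$ decreases to $0$. Let $\widetilde p$ be the point where they agree, and let $C$ be their common value. With $p^\circ=(\gamma+p)/2$, monotonicity and a Taylor expansion give
\[
C\le\kl(p^\circ\|\gamma)\vee\kl(p^\circ\|p)=\frac{(p-\gamma)^2}{8\sigma^2}+O\big((p-\gamma)^3\big).
\]
Hence $NC\le\mu^2/8+o(1)$.

By the choice of $\widetilde p$, the sequence $\log\Lambda_i$ is a centered random walk under $\PP_{\widetilde p}$. On $N$ bits,
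\[
\log\frac{d\PP_p}{d\PP_{\widetilde p}}=\kappa\log\Lambda_N-NC,\qquad \kappa=\frac{\mathrm{logit}\,p-\mathrm{logit}\,\widetilde p}{\mathrm{logit}\,p-\mathrm{logit}\,\gamma}\in(0,1).
\]
Indeed, both sides are affine in the number of ones, with the same slope and the same mean under $\PP_{\widetilde p}$. It follows that $\PP_p(E)\ge e^{-\varepsilon\ell-NC}\,\PP_{\widetilde p}(E)$.

Under $\PP_{\widetilde p}$, the variance of $\log\Lambda_N$ is
\[
N\widetilde p(1-\widetilde p)(\mathrm{logit}\,p-\mathrm{logit}\,\gamma)^2=(1+o(1))\mu^2=(4+o(1))\ell^2.
\]
The standardized increments are i.i.d.\ and uniformly bounded, and $N\to\infty$. By Donsker's theorem for triangular arrays,
\[
\PP_{\widetilde p}(E)\to\PP\Big(\sup_{0\le s\le1}|W_s|\le\varepsilon/2\Big)>0,
\]
where $W$ is a standard Brownian motion. The limit holds along every admissible sequence $n=n(t)$, so it is uniform in $n$.
\end{proof}

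The last lemma says that a one-sided sequential test for a coin loses nothing by using only the current count.

\begin{lemma}[Threshold rules suffice]\label{lem-threshold}
Let $p_0\in(0,1)$. Let $\tau\in[t]\cup\{\infty\}$ be such that each event $\{\tau\le k\}$ is determined by the bits in window $k$. There are independent random integers $b_1,\dots,b_t$, independent of the bits, such that $\tau^+=\min\{k:S_k\ge b_k\}$ satisfies
\[
\PP_p(\tau^+>k)\le\PP_p(\tau>k)\qquad\text{for all }k\in[t]\text{ and }p\in[p_0,1),
\]
with equality at $p=p_0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-threshold}]
Set $S_0=0$. Let $\nu_k(s)=\PP_{p_0}(\tau>k,\,S_k=s)$, with total mass $m_k$, and let $\beta_k$ be the law of $S_k-S_{k-1}$ under $\PP_{p_0}$. This increment is independent of the bits in window $k-1$, so $\nu_k\le\nu_{k-1}*\beta_k$. Writing $\nu[s]$ for the mass that $\nu$ gives to $(-\infty,s]$, we get
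\[
\nu_k[s]\le(\nu_{k-1}*\beta_k)[s]\wedge m_k.
\]
Define $\nu_0'=\nu_0$ and $\nu_k'[s]=(\nu_{k-1}'*\beta_k)[s]\wedge m_k$. Then $\nu'_k$ has total mass $m_k$. It keeps all the mass of $\nu_{k-1}'*\beta_k$ below some integer $c_k$, a fraction $f_k$ of the mass at $c_k$, and none above. Let $b_k=c_k+1$ with probability $f_k$ and $b_k=c_k$ otherwise. By induction, $\nu_k'(s)=\PP_{p_0}(\tau^+>k,\,S_k=s)$.

Since $(\nu*\beta_k)[s]=\sum_i\beta_k(i)\,\nu[s-i]$, another induction gives $\nu_k'[s]\ge\nu_k[s]$ for all $s$. The two measures have equal mass, so $\int g\,d\nu_k'\le\int g\,d\nu_k$ for every nondecreasing $g$. For $p\ge p_0$, take the likelihood ratio
\[
g(s)=\Big(\frac p{p_0}\Big)^s\Big(\frac{1-p}{1-p_0}\Big)^{n_k-s}.
\]
The two integrals are then $\PP_p(\tau^+>k)$ and $\PP_p(\tau>k)$.
\end{proof}

\end{document}
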